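# On nearly reciprocal systems and lossy gyrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hughes showed that a passive linear behavior, controllable or not, can be realized without gyrators if and only if it is reciprocal. We determine how far this result extends to behaviors that violate reciprocity by a limited amount. The violation is measured by an angle $\alpha$, which compares the reciprocity defect of two trajectories with the energy they absorb. The networks are finite and contain resistors, inductors, capacitors, ideal transformers, and lossy gyrators whose impedance matrix is a rotation through an angle $\theta$. For $0<\alpha<\pi/2$, let $\sin\Theta(\alpha)$ be the elliptic modulus with nome $\tan^2(\alpha/2)$. We prove that every passive behavior with violation at most $\alpha$ is realizable if $\theta>\Theta(\alpha)$, and that some such two-port is not realizable if $\theta<\Theta(\alpha)$. Here $\Theta(\alpha)\sim2\alpha$ for small $\alpha$, and $\tan\Theta(\alpha)$ grows exponentially with $\tan\alpha$. We also show that uncontrollable modes of a passive behavior never change the infimum of the admissible angles, but can prevent it from being attained.

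## 1 Introduction

The subject of this paper is the synthesis of passive linear systems whose nonreciprocity is limited. Any network of resistors, inductors, capacitors and transformers (an RLCT network) is passive and reciprocal. Hughes (2019) proved the converse without assuming controllability, which settled a problem of Çamlıbel et al. (2003). If ideal gyrators are also allowed (an RLCTG network), then every passive behavior can be realized (Hughes, 2017a,b). There is a wide gap between these two results. A behavior that misses reciprocity by an arbitrarily small margin is covered only by the second, and this calls for a nonreciprocal element with no loss at all.

The gap matters in practice because passive sources of nonreciprocity, such as the Hall plate, are accompanied by dissipation (Wick, 1954; Viola and DiVincenzo, 2014). The simplest model is a gyrator with a resistor in series with each port. It is described by an angle $\theta$, which is $0$ for a pair of resistors and $\pi/2$ for an ideal gyrator. The nonreciprocity of a passive behavior can be measured on the same scale by an angle $\alpha$, and a network of lossy gyrators always has $\alpha\le\theta$. The natural strengthening of Hughes' theorem would be that $\theta=\alpha$ is also sufficient. His theorem is the case $\alpha=0$.

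Our aim is to show that this strengthening fails for every $0<\alpha<\pi/2$, and to find the sharp statement that replaces it. Section 3 reviews the existing theory. The main results are stated in Section 4 and proved in Section 6, using a realizability criterion from Section 5. They are summarized in the next two paragraphs.

Section 4 contains a theorem in two parts, which we call the *gyration angle theorem*. Part 1 (Theorem 5) realizes every passive behavior of nonreciprocity $\alpha<\pi/2$ with lossy gyrators of any angle greater than an explicit $\Theta(\alpha)<\pi/2$. This angle is independent of the order and the number of ports. Part 2 (Theorem 6) is a matching lower bound: for each smaller angle we construct a two-port that no network can realize, whatever its size.

Section 5 gives necessary and sufficient conditions for an individual passive behavior to be realizable with a given angle (Lemma 9 and Theorem 10). These show that the infimum of the admissible angles depends only on the controllable part. Hughes (2019, Remark 6) observed that, for $\theta=0$, realizability itself depends only on the controllable part. An example in Section 7 shows that this is false for every $0<\theta<\pi/2$.

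## 2 Notation and preliminaries

The open right half-plane and the open unit disc are denoted by $\mathbb C_+$ and $\mathbb D$, and $j=\sqrt{-1}$. We write $A^T$ and $A^*$ for the transpose and conjugate transpose, $|x|$ for the Euclidean norm, and $\|A\|$ for the induced norm. Block column and block diagonal matrices are written $\operatorname{col}(\cdot)$ and $\operatorname{diag}(\cdot)$. We let
$$J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad R_\theta:=\cos\theta\,I+\sin\theta\,J .$$
For $0\le\theta\le\pi/2$, a square matrix $A$ is *$\theta$-sectorial* if $x^*Ax$ lies in the sector $\{te^{j\phi}\mid t\ge0,\ |\phi|\le\theta\}$ for every complex vector $x$. For example, $R_\theta$ is $\theta$-sectorial.

As in Willems and Trentelman (1998), a real two-variable polynomial matrix $\Phi(\zeta,\eta)=\sum\Phi_{kl}\zeta^k\eta^l$ is identified with the block matrix $(\Phi_{kl})$. The statements "$\Phi\ge0$" and "$\Phi$ is $\theta$-sectorial" refer to this block matrix. Thus $\Phi\ge0$ if and only if $\Phi=G(\zeta)^TG(\eta)$ for a real polynomial matrix $G$. We let $\Phi^\dagger(\zeta,\eta):=\Phi(\eta,\zeta)^T$. The same conventions apply to power series, whose coefficient matrices are tested on finitely supported vectors.

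All behaviors are sets of locally integrable weak solutions, of the form
$$\mathcal B=\{(\mathbf i,\mathbf v)\mid P(\tfrac d{dt})\mathbf i=Q(\tfrac d{dt})\mathbf v\},\qquad P,Q\in\mathbb R^{n\times n}[\xi],\quad \operatorname{normalrank}[P\ \ {-Q}]=n. \tag{2.1}$$
The behavior is controllable if and only if $[P\ \ {-Q}](s)$ has rank $n$ for all $s\in\mathbb C$. Its *controllable part* is obtained by cancelling a greatest common left divisor of $P$ and $Q$ (Polderman and Willems, 1998). If $Q$ is nonsingular, then $Q^{-1}P$ is its *impedance*.

We use the definitions of Hughes (2019). The behavior $\mathcal B$ is *passive* if, for each past trajectory, the energy that can be extracted along its continuations is bounded above. It is *reciprocal* if $\mathbf v_2\star\mathbf i_1=\mathbf i_2\star\mathbf v_1$ for any two smooth trajectories with support bounded on the left, where $(\mathbf v\star\mathbf i)(t)=\int\mathbf v(\tau)^T\mathbf i(t-\tau)\,d\tau$. A network *realizes* $\mathcal B$ if its driving-point behavior equals $\mathcal B$, including the uncontrollable modes.

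## 3 Networks with and without gyrators

The following lemma collects the known results from which we start.

**Lemma 1.** *The driving-point behavior of any RLCTG network has the form (2.1). For $\mathcal B$ as in (2.1), the following hold.*

1. *$\mathcal B$ is realized by an RLCTG network if and only if it is passive.*
2. *$\mathcal B$ is reciprocal if and only if $PQ^T=QP^T$. It is realized by an RLCT network if and only if it is passive and reciprocal.*
3. *If $\mathcal B$ is passive, then $P+Q$ is nonsingular throughout $\mathbb C_+$, and the scattering matrix $S:=(P+Q)^{-1}(P-Q)$ satisfies $\|S(s)\|\le1$ there.*

**PROOF.** For the opening statement and condition 1, see Hughes (2017b) and Hughes (2017a, Theorem 9 and Remark 10). Condition 2 is in Theorems 7 and 17 of Hughes (2019), and condition 3 is shown in the proof of the latter. ∎

The matrix $S$ maps the incident wave $\mathbf v+\mathbf i$ to the reflected wave $\mathbf v-\mathbf i$. It has no poles in $\overline{\mathbb C}_+\cup\{\infty\}$, it depends only on the controllable part, and it is symmetric exactly when $\mathcal B$ is reciprocal. We study the networks that lie between those in conditions 1 and 2.

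**Definition 2 (Gyration angle).** Let $0\le\theta\le\pi/2$. A *lossy gyrator of angle $\theta$* is the two-port $\mathbf v=R_\theta\mathbf i$. A *$\theta$-network* is a finite interconnection of resistors, inductors, capacitors, ideal transformers and lossy gyrators of angle $\theta$. The *gyration angle* $\beta(\mathcal B)$ of a passive behavior is the infimum of the $\theta$ for which a $\theta$-network realizes $\mathcal B$.

The $0$-networks are the RLCT networks, and the $\pi/2$-networks are the RLCTG networks. Every $\theta$-network is an RLCTG network.

We close this section with a discussion of related work. For a two-port with impedance $Z$, Mason (1954) showed that
$$U=\frac{|Z_{12}-Z_{21}|^2}{4(\operatorname{Re}Z_{11}\operatorname{Re}Z_{22}-\operatorname{Re}Z_{12}\operatorname{Re}Z_{21})}$$
is invariant under lossless reciprocal embedding. A lossy gyrator has $U=\sin^2\theta$. Schaug-Pettersen and Tonning (1959) used invariants of this kind to bound the performance of networks built from lossy nonreciprocal elements. The inequality $\alpha\le\beta$ below is essentially contained in these works, which treat one frequency at a time. Our lower bound comes from the need to serve all frequencies with a single network.

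More recently, Viola and DiVincenzo (2014) and Bosco (2025) have analysed the losses in particular Hall devices. Work following Hughes' theorem has dealt with element counts (Hughes, 2018) and with other sets of ideal elements (Pates, 2022); see Hughes and Branford (2021) for a survey. We know of no earlier characterization of the behaviors of $\theta$-networks for $0<\theta<\pi/2$, nor of an earlier general bound on $\beta$ from above other than $\pi/2$.

## 4 Nearly reciprocal behaviors

We measure the failure of reciprocity against the energy absorbed.

**Definition 3 (Nonreciprocity angle).** Let $\mathcal B$ in (2.1) be passive. Then $\alpha(\mathcal B)$ is the least $\alpha\in[0,\pi/2)$ such that
$$|(\mathbf v_2\star\mathbf i_1-\mathbf i_2\star\mathbf v_1)(t)|\le2\tan\alpha\,\sqrt{E_1E_2},\qquad E_k:=\int_{-\infty}^\infty\mathbf i_k(\tau)^T\mathbf v_k(\tau)\,d\tau, \tag{4.1}$$
for all $t$ and all smooth, compactly supported $(\mathbf i_1,\mathbf v_1),(\mathbf i_2,\mathbf v_2)\in\mathcal B$. If there is no such $\alpha$, then $\alpha(\mathcal B):=\pi/2$.

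**Lemma 4.** *Let $\mathcal B$ be passive, let $0\le\alpha<\pi/2$, and let $\delta_\omega(x):=(|x|^2-|S(j\omega)x|^2)^{1/2}$. Then (4.1) holds if and only if*
$$|y^T(S-S^T)(j\omega)\,x|\le\tan\alpha\;\delta_\omega(x)\,\delta_\omega(y)\quad\text{for all }\omega\in\mathbb R\text{ and }x,y\in\mathbb C^n. \tag{4.2}$$

**PROOF.** Let $a_k$ be the Fourier transform of $\mathbf v_k+\mathbf i_k$. Then $E_k=\frac1{8\pi}\int\delta_\omega(a_k)^2d\omega$, and the transform of $\mathbf v_2\star\mathbf i_1-\mathbf i_2\star\mathbf v_1$ is $-\frac12a_2^T(S-S^T)a_1$. So (4.2) implies (4.1), by Fourier inversion and the Cauchy–Schwarz inequality.

Conversely, let $m:=\det(P+Q)$. Each smooth, compactly supported $\ell$ gives a trajectory with $\mathbf v+\mathbf i=m(\frac d{dt})\ell$ and $\mathbf v-\mathbf i=(mS)(\frac d{dt})\ell$. Fix $\omega\ne0$ with $m(j\omega)\neq0$, and an even test function $\chi$ with $\int\chi^2=1$. Take $\ell_1(t)=\chi(t/\tau)\operatorname{Re}(xe^{j\omega t}/m(j\omega))$, and define $\ell_2$ likewise with $y$ in place of $x$. As $\tau\to\infty$,
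$$\frac{E_1}\tau\to\frac{\delta_\omega(x)^2}8,\qquad\frac{E_2}\tau\to\frac{\delta_\omega(y)^2}8,\qquad\frac{(\mathbf v_2\star\mathbf i_1-\mathbf i_2\star\mathbf v_1)(0)}\tau\to-\frac{\operatorname{Re}\,y^T(S-S^T)(j\omega)x}4 .$$
Rotating the phase of $x$ gives (4.2) at this $\omega$. The remaining frequencies follow by continuity. ∎

In particular, $\alpha(\mathcal B)=0$ if and only if $\mathcal B$ is reciprocal. Where the impedance $Z=Z(j\omega)$ exists, the substitution of $(Z+I)x$ and $(Z+I)y$ for $x$ and $y$ turns (4.2) into
$$|y^T(Z-Z^T)x|\le2\tan\alpha\,\sqrt{\operatorname{Re}(x^*Zx)\operatorname{Re}(y^*Zy)}. \tag{4.3}$$
For a two-port with $Z+Z^*>0$, this says that $U\le\sin^2\alpha$. A lossy gyrator of angle $\theta$ therefore has $\alpha=\theta$.

We now define the function $\Theta$. For $0<\alpha<\pi/2$, let $\mathcal E$ be the closed region bounded by the ellipse with foci $\pm1$ and semi-axes $\csc\alpha$ and $\cot\alpha$. Let $\psi$ map $\mathbb D$ conformally onto the interior of $\mathcal E$, with $\psi(0)=0$ and $\psi'(0)>0$. Then $\psi$ is odd, has real Taylor coefficients, and is analytic with nonzero derivative on a neighbourhood of $\overline{\mathbb D}$. We let
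$$r:=\psi^{-1}(1),\qquad\Theta(\alpha):=2\arctan r<\pi/2,$$
together with $\Theta(0):=0$ and $\Theta(\pi/2):=\pi/2$.

By Schwarz's formula for $\psi^{-1}$ (Nehari, 1952, Chapter VI), $r^2$ is the elliptic modulus with nome $\tan^4(\alpha/2)$. By Landen's transformation, $\sin\Theta=2r/(1+r^2)$ is then the modulus with nome $\tan^2(\alpha/2)$. That is,
$$\exp\left(-\pi\frac{K(\cos\Theta)}{K(\sin\Theta)}\right)=\tan^2\frac\alpha2, \tag{4.4}$$
where $K(k)$ is the complete elliptic integral of the first kind with modulus $k$.

**Theorem 5 (Gyration angle theorem, part 1).** *Let $\mathcal B$ in (2.1) be passive, and let $\alpha:=\alpha(\mathcal B)$. Then*
$$\alpha\le\beta(\mathcal B)\le\Theta(\alpha).$$
*Moreover, $\mathcal B$ is realized by a $\theta$-network whenever $\Theta(\alpha)<\theta\le\pi/2$, and also for $\theta=\Theta(\alpha)$ if $\mathcal B$ is controllable.*

**Theorem 6 (Gyration angle theorem, part 2).** *Let $0<\alpha<\pi/2$ and $0\le\theta<\Theta(\alpha)$. Then there is a passive, controllable two-port behavior $\mathcal B$, with $\alpha(\mathcal B)\le\alpha$, whose impedance exists and is not the impedance of any $\theta$-network.*

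The lossy gyrator attains the first inequality in Theorem 5, so neither inequality can be improved. It also follows that a passive behavior needs ideal gyrators if and only if $\alpha(\mathcal B)=\pi/2$.

**Remark 7.** The region $\mathcal E$ contains the disc of radius $\cot\alpha$, so the Schwarz lemma gives $\Theta(\alpha)\le2\alpha$. From (4.4) and the standard expansions of $K$,
$$\Theta(\alpha)\sim2\alpha\quad(\alpha\to0),\qquad\tan\Theta(\alpha)\sim\tfrac14\exp\left(\tfrac{\pi^2}4\tan\alpha\right)\quad(\alpha\to\tfrac\pi2).$$
Thus a weakly nonreciprocal two-port can require elements with almost four times its own peak value of $U$. Some values of $\Theta$ are as follows.

| $\alpha$ | 10° | 30° | 45° | 60° |
|---|---|---|---|---|
| $\Theta(\alpha)$ | 19.8° | 55.9° | 76.1° | 87.4° |

## 5 Realizability with lossy gyrators

In this section we characterize the behaviors of $\theta$-networks. The first criterion is algebraic.

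**Definition 8 ($\theta$-decomposition).** A *$\theta$-decomposition* of $(P,Q)$ is an identity
$$Q(\zeta)P(\eta)^T=\eta\,\Phi_L(\zeta,\eta)+\zeta\,\Phi_C(\zeta,\eta)+\Phi_R(\zeta,\eta) \tag{5.1}$$
between real polynomial matrices, in which $\Phi_L,\Phi_C\ge0$ and $\Phi_R$ is $\theta$-sectorial. It is *nondegenerate* if
$$P(\bar s)P(s)^T+Q(\bar s)Q(s)^T+(\Phi_L+\Phi_C)(\bar s,s)>0\quad\text{for all }s\in\mathbb C. \tag{5.2}$$

Condition (5.2) is automatic when $\mathcal B$ is controllable.

**Lemma 9.** *Let $\mathcal B$ in (2.1) be passive, and let $0\le\theta\le\pi/2$.*

1. *If a $\theta$-network realizes $\mathcal B$, then $(P,Q)$ has a nondegenerate $\theta$-decomposition.*
2. *If $\theta<\pi/2$ and $(P,Q)$ has a $\theta$-decomposition, then some $\theta$-network realizes a behavior with the same controllable part as $\mathcal B$. If the decomposition is nondegenerate, then this network realizes $\mathcal B$.*

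**PROOF.** We use the description in Appendix A of a network $\mathcal N$ by a subspace $\mathcal V$ and a matrix $R$, and of its adjoint $\mathcal N'$.

*Condition 1.* By Lemma A.1, there is a polynomial matrix $W$ whose columns are solutions of $\mathcal N'$, and whose current and voltage parts are
$$\operatorname{col}(-Q^T,\ G_L,\ \xi G_C,\ G_R)\quad\text{and}\quad\operatorname{col}(P^T,\ \xi G_L,\ G_C,\ R^TG_R). \tag{5.3}$$
The first takes its values in $\mathcal V$ and the second in $\mathcal V^\perp$. Their orthogonality is (5.1), with
$$\Phi_L=G_L(\zeta)^TG_L(\eta),\qquad\Phi_C=G_C(\zeta)^TG_C(\eta),\qquad\Phi_R=G_R(\zeta)^TR^TG_R(\eta). \tag{5.4}$$
Here $\Phi_R$ is $\theta$-sectorial because $R^T$ is.

Suppose that the matrix in (5.2) annihilates some $c\ne0$ at some $s$. Then the port, inductor and capacitor entries of $W(s)c$ vanish, so this constant vector is itself a solution of $\mathcal N'$. Hence $(W(\xi)c-W(s)c)/(\xi-s)$ is a complex polynomial solution, with port variables $\operatorname{col}(Q^T,P^T)c/(\xi-s)$. By Lemma A.1, applied to the real and imaginary parts, $c/(\xi-s)$ must be a polynomial. This is a contradiction.

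*Condition 2.* We first write $\Phi_R$ as in (5.4), with $R=\operatorname{diag}(R_\theta,\dots,R_\theta)$. A real $\theta$-sectorial matrix has the form $G^T(I+\Omega)G$, with $\Omega$ skew-symmetric and $\|\Omega\|\le\tan\theta$. In a suitable orthonormal basis, $I+\Omega$ is a direct sum of blocks $1$ and $I+\kappa J$ with $|\kappa|\le\tan\theta$. Each $I+\kappa J$ is a convex combination of $I\pm\tan\theta\,J$, both of which are congruent to $R_\theta^T$. The block $1$ is a principal submatrix of either. This gives the required factorization of $\Phi_R$, and we also factorize $\Phi_L$ and $\Phi_C$ as in (5.4).

Let $\mathcal V$ be spanned by the columns of the coefficients of the first matrix in (5.3). By (5.1), the second matrix takes its values in $\mathcal V^\perp$. So $\mathcal V$ and $R$ define a $\theta$-network $\mathcal N$, and (5.3) is a matrix $W$ of solutions of $\mathcal N'$.

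Let $w$ be any polynomial solution of $\mathcal N'$. Since $P+Q$ is nonsingular, there is a rational vector $c$ such that the solution $w-Wc$ has $\mathbf v=-\mathbf i$. At any $s>0$ that is not a pole of $c$, orthogonality gives
$$-|\mathbf i|^2=s|\mathbf i_L|^2+s|\mathbf v_C|^2+\cos\theta\,|\mathbf i_R|^2$$
for this solution. Therefore $w=Wc$, and by Lemma A.1 the behavior of $\mathcal N$ has the same controllable part as $\mathcal B$. If (5.2) holds, then $W(s)$ has full column rank for every $s\in\mathbb C$. In that case $c$ is a polynomial, and $\mathcal N$ realizes $\mathcal B$. ∎

The next theorem adds an analytic criterion and describes the role of the uncontrollable modes. Its proof uses the supplementary lemmas in Appendix B.

**Theorem 10.** *Let $\mathcal B$ in (2.1) be passive, let $0<\theta<\pi/2$ and $\rho:=\tan(\theta/2)$, and let $d\ge1$ bound the degrees of $P$ and $Q$. The following are equivalent.*

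1. *A $\theta$-network realizes the controllable part of $\mathcal B$.*
2. *A $\theta$-network realizes some behavior with the same controllable part as $\mathcal B$.*
3. *There is an analytic $F:\mathbb C_+\times\mathbb D\to\mathbb C^{n\times n}$ with $\|F\|\le1$, $F(s,\rho)=S(s)$ and $F(s,-\rho)=S(s)^T$.*
4. *$(P,Q)$ has a $\theta$-decomposition in which $\Phi_L$ and $\Phi_C$ have degree less than $d$ in each variable.*

*If these conditions hold, then $\mathcal B$ itself is realized by a $\theta'$-network for every $\theta'\in(\theta,\pi/2]$. In particular, $\beta(\mathcal B)$ depends only on the controllable part of $\mathcal B$.*

**PROOF.** That 1 ⇒ 2 is trivial, and 4 ⇒ 2 follows from Lemma 9.

**2 ⇒ 3.** Remove the lossy gyrators and treat their ports as additional driving points. What remains is an RLCT network. By Lemma 1, its scattering matrix $T$ is symmetric, with $\|T\|\le1$ on $\overline{\mathbb C}_+$. Partition $T$ according to the original and the additional ports, let $\mathbf J:=\operatorname{diag}(J,\dots,J)$, and put
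$$N(s,z):=(I-zT_{22}\mathbf J)^{-1}T_{21},\qquad F(s,z):=T_{11}+zT_{12}\mathbf JN(s,z).$$
Then
$$T\operatorname{col}(I,\ z\mathbf JN)=\operatorname{col}(F,\ N), \tag{5.5}$$
so $\|F\|\le1$ for $|z|<1$. A lossy gyrator has scattering matrix $(R_\theta+I)^{-1}(R_\theta-I)=\rho J$. Hence (5.5) with $z=\rho$ describes exponential trajectories of the original network, and $F(s,\rho)=S(s)$. Finally, $F(s,-z)=F(s,z)^T$, because $T^T=T$ and $\mathbf J^T=-\mathbf J$.

**3 ⇒ 4.** By Lemmas B.1 and B.2, the identity (B.1) holds with $X\pm Y\ge0$ and $A$ $\theta$-sectorial, where $X$ and $Y$ have degree less than $d$ in each variable. Then $A$ has degree at most $d$. Put $\zeta=\frac{1-\mu}{1+\mu}$, $\eta=\frac{1-\lambda}{1+\lambda}$ and $\nu=(1+\mu)(1+\lambda)$, so that $\zeta+\eta=2(1-\mu\lambda)/\nu$ and $\eta-\zeta=2(\mu-\lambda)/\nu$. Dividing (B.1) by $\nu^d$ gives (5.1), with
$$\Phi_L=\frac{X+Y}{2\nu^{d-1}},\qquad\Phi_C=\frac{X-Y}{2\nu^{d-1}},\qquad\Phi_R=\frac A{\nu^d}.$$
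For $0\le k\le m$ we have $\lambda^k/(1+\lambda)^m=2^{-m}(1-\eta)^k(1+\eta)^{m-k}$. So these three matrices are polynomial in $(\zeta,\eta)$. The substitution acts on their coefficient matrices by real congruences, which preserve non-negativity and sectoriality.

**3 ⇒ 1.** The controllable part is passive and has the same scattering matrix as $\mathcal B$. Apply 3 ⇒ 4 to it, and then Lemma 9.

It remains to realize $\mathcal B$ with the angle $\theta'$. By Lemma 1 we may assume that $\theta'<\pi/2$. Let $\Phi:=Q(\zeta)P(\eta)^T$, and call a polynomial matrix $\Psi=\Psi^\dagger$ a *storage function* if $\Phi+\Phi^\dagger-(\zeta+\eta)\Psi\ge0$. Condition 4 gives the storage function $\Psi_0:=\Phi_L+\Phi_C$. Since an RLCTG network realizes $\mathcal B$, Lemma 9 with the angle $\pi/2$ gives another one, $\Psi_1\ge0$, which satisfies (5.2) in place of $\Phi_L+\Phi_C$.

Whenever storage functions exist, there is a greatest one, $\Psi_+$, namely the required supply (Willems and Trentelman, 1998, Theorem 5.7). Let $D:=\Psi_+-\Psi_0\ge0$, define $\epsilon\in(0,1)$ by $(1-\epsilon)\tan\theta'=\tan\theta$, and put
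$$\Phi_L':=\Phi_L+\tfrac\epsilon2D,\qquad\Phi_C':=\Phi_C+\tfrac\epsilon2D,\qquad\Phi_R':=\Phi_R-\tfrac\epsilon2(\zeta+\eta)D .$$
These satisfy (5.1). The skew-symmetric part of $\Phi_R'$ equals that of $\Phi_R$, and
$$\Phi_R'+\Phi_R'^\dagger=(1-\epsilon)(\Phi_R+\Phi_R^\dagger)+\epsilon\big(\Phi+\Phi^\dagger-(\zeta+\eta)\Psi_+\big)\ge(1-\epsilon)(\Phi_R+\Phi_R^\dagger).$$
So $\Phi_R'$ is $\theta'$-sectorial. Also, $\Phi_L'+\Phi_C'\ge\epsilon\Psi_+\ge\epsilon\Psi_1$, so the new decomposition is nondegenerate. Lemma 9 completes the proof. ∎

**Remark 11.** Condition 4 is a linear matrix inequality in the coefficients of $\Phi_L$ and $\Phi_C$. Hence $\beta(\mathcal B)$ can be found by bisection on $\theta$, and the proof of Lemma 9 obtains a network from a solution by factorizing constant matrices.

## 6 Proof of the gyration angle theorem

Both parts rest on one description of the ellipse. For $0<\alpha<\pi/2$ and $h\in\mathbb C$, let
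$$\sigma(h):=\max_{w\in\mathcal E}\operatorname{Re}(wh)=\big(\csc^2\!\alpha\,(\operatorname{Re}h)^2+\cot^2\!\alpha\,(\operatorname{Im}h)^2\big)^{1/2}.$$
Since $\sigma(h)^2=(\operatorname{Re}h)^2+\cot^2\!\alpha\,|h|^2$, any $g\in\mathbb C$ with $\operatorname{Re}g\ge0$ satisfies
$$|h|^2\le\tan^2\!\alpha\,\operatorname{Re}(g+h)\operatorname{Re}(g-h)\iff\operatorname{Re}g\ge\sigma(h). \tag{6.1}$$
The conformal map of an ellipse plays a comparable role in Crouzeix's (2004) bound for functions of $2\times2$ matrices.

**PROOF OF THEOREM 5.** Suppose that a $\theta$-network realizes $\mathcal B$, with $0<\theta<\pi/2$. Consider (5.5) at $s=j\omega$ and $z=\rho$. Since $T$ is contractive and symmetric,
$$\delta_\omega(x)^2\ge(1-\rho^2)|Nx|^2\quad\text{and}\quad S-S^T=2\rho\,N^T\mathbf JN .$$
As $2\rho/(1-\rho^2)=\tan\theta$, inequality (4.2) holds with the angle $\theta$. An RLCT network is a $\theta$-network for every $\theta$, so this proves that $\alpha\le\beta(\mathcal B)$ in all cases.

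The other assertions follow from Lemma 1 if $\alpha=0$ or $\alpha=\pi/2$. Otherwise, let $G:=\frac12(S+S^T)$ and $H:=\frac12(S-S^T)$. Fix $s=j\omega$ and unit vectors $x,y\in\mathbb C^n$, and put $g:=1-y^TGx$ and $h:=y^THx$. Then $\operatorname{Re}g\ge0$ and
$$\delta_\omega(x)^2\le1-|y^TSx|^2\le2\operatorname{Re}(1-y^TSx)=2\operatorname{Re}(g-h).$$
In the same way, $\delta_\omega(y)^2\le2\operatorname{Re}(g+h)$. By (4.2) and (6.1), $\operatorname{Re}g\ge\sigma(h)$. This says that $\operatorname{Re}\,y^T(G+wH)x\le1$ for all $w\in\mathcal E$.

Since $x$ and $y$ were arbitrary, $\|G+wH\|\le1$ on the imaginary axis for each $w\in\mathcal E$. By the maximum principle, the same holds in $\mathbb C_+$. As $\psi(\pm r)=\pm1$, the function
$$F(s,z):=G(s)+\psi(z)H(s)$$
satisfies condition 3 of Theorem 10 with $\rho=r$, that is, with $\theta=\Theta(\alpha)$. That theorem gives the required networks. ∎

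**PROOF OF THEOREM 6.** We may assume that $\theta>0$. Let $\rho:=\tan(\theta/2)<r$ and $s_0:=e^{j\theta}$.

**Step (i): a necessary condition.** This step is an analogue of Brune's (1931) phase inequality. Suppose that a $\theta$-network has an impedance $Z=Q^{-1}P$ that is analytic in $\mathbb C_+$. Take the decomposition given by Lemma 9, and put $(\zeta,\eta)=(\bar s_0,s_0)$ in (5.1). All three terms on the right are $\theta$-sectorial, and hence so is $Q(\bar s_0)Z(s_0)^TQ(s_0)^T$. The matrix $Q(s_0)$ is nonsingular, because $P+Q=Q(Z+I)$. So the eigenvalues of $Z(s_0)$ lie in the sector of angle $\theta$, and
$$\operatorname{Im}(\gamma/s_0)\le0\quad\text{for every eigenvalue }\gamma\text{ of }Z(s_0). \tag{6.2}$$

**Step (ii): two extremal functions.** The map $z(s):=j(1-s)/(1+s)$ takes $\overline{\mathbb C}_+\cup\{\infty\}$ onto $\overline{\mathbb D}$, and $z(s_0)=\rho$. Define
$$h(s):=\frac{(1+s)^2}{\psi'(z(s))},\qquad g(s):=-j\,\psi(z(s))\,h(s).$$
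Both functions are analytic on $\overline{\mathbb C}_+$, are real for $s>0$, and have a double pole at infinity. For $s=j\omega$ we have $-jh=(1+\omega^2)/(z\psi'(z))$. This is a positive multiple of the complex conjugate of $z\psi'(z)$, which is an outward normal to $\mathcal E$ at $\psi(z)$. Hence $\operatorname{Re}(-jhw)$ is maximized over $w\in\mathcal E$ at $w=\psi(z)$, and so
$$\operatorname{Re}g(j\omega)=\sigma(jh(j\omega)). \tag{6.3}$$
On the other hand, $\psi$ is increasing on $(-1,1)$, so $\psi(\rho)<\psi(r)=1$ and
$$\operatorname{Im}\frac{(g+jh)(s_0)}{s_0}=\frac{(2+2\cos\theta)(1-\psi(\rho))}{\psi'(\rho)}>0. \tag{6.4}$$

**Step (iii): passive approximations.** Let $p_k$ be the $k$th Taylor polynomial of $1/\psi'$. These polynomials are real and even, and they converge uniformly on $\overline{\mathbb D}$. Put
$$h_k(s):=\left(\frac{1+s}{1+s/k}\right)^2p_k(z(s)).$$
Then $h_k$ is real-rational, with no poles in $\overline{\mathbb C}_+\cup\{\infty\}$. Also, $h_k\to h$ pointwise on $\overline{\mathbb C}_+$, and $|h_k(j\omega)|\le C(1+\omega^2)$ with $C$ independent of $k$.

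The function $\sigma(jh_k(j\omega))$ is even in $\omega$ and continuous on $\mathbb R\cup\{\infty\}$. By uniform approximation with cosine polynomials, there is a real polynomial $g_k$ in $(1-s)/(1+s)$ such that
$$\sigma(jh_k)<\operatorname{Re}g_k\le\sigma(jh_k)+1/k\quad\text{on the imaginary axis.} \tag{6.5}$$

Let $Z_k:=g_kI+h_kJ$. Its eigenvalues are $g_k\pm jh_k$, with orthonormal eigenvectors $\operatorname{col}(1,\pm j)/\sqrt2$. By (6.5), their real parts $c_\pm$ are positive on the imaginary axis, so $Z_k$ is positive-real. The controllable behavior $\mathcal B_k$ with impedance $Z_k$ is therefore passive (Hughes, 2017a, Theorem 9). Write $x_\pm$ and $y_\pm$ for coordinates in this eigenbasis. On the imaginary axis, the Cauchy–Schwarz inequality gives
$$|y^T(Z_k-Z_k^T)x|=2|h_k|\,|y_+x_--y_-x_+|\le\frac{2|h_k|}{\sqrt{c_+c_-}}\sqrt{\operatorname{Re}(x^*Z_kx)\operatorname{Re}(y^*Z_ky)} .$$
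By (6.1) and (6.5), $|h_k|\le\tan\alpha\,\sqrt{c_+c_-}$. So (4.3) holds, and $\alpha(\mathcal B_k)\le\alpha$.

**Step (iv): passage to the limit.** If $f$ is analytic on $\overline{\mathbb C}_+\cup\{\infty\}$ and real for $s>0$, then the Poisson formula gives $f(s)/s=\frac1\pi\int\operatorname{Re}f(j\omega)(s^2+\omega^2)^{-1}d\omega$ in $\mathbb C_+$. Thus
$$\operatorname{Im}\frac{f(s_0)}{s_0}=-\frac{\sin2\theta}\pi\int_{-\infty}^\infty\frac{\operatorname{Re}f(j\omega)}{|s_0^2+\omega^2|^2}\,d\omega. \tag{6.6}$$
This identity also holds for $f(s)=s$, where both sides vanish. It holds for $f(s)=s^2$ because $\int\omega^2|s_0^2+\omega^2|^{-2}d\omega=\pi/(2\cos\theta)$. By linearity it holds for $g$, as well as for each $g_k$.

By (6.3) and (6.5), $\operatorname{Re}g_k(j\omega)\to\operatorname{Re}g(j\omega)$, and these functions are bounded by a fixed multiple of $1+\omega^2$. Dominated convergence in (6.6) gives $\operatorname{Im}(g_k(s_0)/s_0)\to\operatorname{Im}(g(s_0)/s_0)$. Since also $h_k(s_0)\to h(s_0)$, it follows from (6.4) that the eigenvalue $(g_k+jh_k)(s_0)$ violates (6.2) for all large $k$. Any such $\mathcal B_k$ has the stated properties. ∎

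## 7 Examples

Our first example shows that the factor two at small angles is already approached at McMillan degree four. For $0<\alpha<\pi/2$ and $k>2$, let $\mathcal B$ be the controllable behavior with impedance
$$Z=gI+hJ,\qquad g(s)=\frac{1+ks}{1+s/k},\qquad h(s)=\sin\alpha\left(\frac{1+s}{1+s/k}\right)^2 .$$
On the imaginary axis, $\operatorname{Re}g=|h|\csc\alpha\ge\sigma(jh)$ and $\operatorname{Re}g>|h|$. As in step (iii) above, $\mathcal B$ is passive and $\alpha(\mathcal B)\le\alpha$.

Now let $s_0=e^{j\theta}$ with $0<\theta<\pi/2$. From the expansion $g(s)/s=1/s+(k^2-1)/(s+k)$, and the bound $|(1+s_0/k)^{-2}-1|\le2/k$, we obtain
$$\operatorname{Im}\frac{(g+jh)(s_0)}{s_0}\ge-2\sin\theta+(2+2\cos\theta)\left(1-\frac2k\right)\sin\alpha .$$
By (6.2), any $\theta$-network with impedance $Z$ must have
$$\tan(\theta/2)\ge(1-2/k)\sin\alpha .$$
For instance, take $\alpha=30^\circ$ and $k=100$. At no frequency is this two-port more nonreciprocal than a lossy gyrator of angle $30^\circ$. Yet it cannot be built from any number of lossy gyrators of angle $52^\circ$. By Theorem 5, an angle of $56^\circ$ is enough.

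Our second example concerns uncontrollable modes. Let $0<\theta<\pi/2$, and consider
$$\mathcal B=\{(\mathbf i,\mathbf v)\mid(\tfrac d{dt}+1)R_\theta\mathbf i=(\tfrac d{dt}+1)\mathbf v\}.$$
Its trajectories satisfy $\mathbf v=R_\theta\mathbf i+ce^{-t}$ for some constant vector $c$. So $-\mathbf i^T\mathbf v\le|c|^2e^{-2t}/(4\cos\theta)$, and $\mathcal B$ is passive. The controllable part is a single lossy gyrator of angle $\theta$. By Theorems 5 and 10, $\beta(\mathcal B)=\theta$, and $\mathcal B$ is realized with every larger angle.

However, no $\theta$-network realizes $\mathcal B$. To see this, take any $\theta$-decomposition and write $\Phi_L+\Phi_C=G(\zeta)^TG(\eta)$. Let $x$ be a unit eigenvector of $R_\theta^T$, with eigenvalue $e^{\pm j\theta}$. For $s>0$, (5.1) gives
$$(s+1)^2e^{\pm j\theta}-s|G(s)x|^2=x^*\Phi_R(s,s)x .$$
The right-hand side lies in the sector of angle $\theta$, and the left-hand side does so only if $G(s)x=0$. This holds for both eigenvectors and all $s>0$, so $G=0$. Then (5.2) fails at $s=-1$, and the claim follows from Lemma 9. In contrast, for $\theta=0$ the same behavior is realized by an RLCT network, by Hughes' theorem.

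## 8 Conclusions

We have found the sharp quantitative form of the theorem that passive reciprocal behaviors need no gyrators. For finite networks with ideal transformers, the supremum of the gyration angle over all passive behaviors of nonreciprocity at most $\alpha$ is $\Theta(\alpha)$, and two-ports suffice to approach it. Uncontrollable modes do not affect the gyration angle, although they can prevent a realization at exactly that angle. For $0<\alpha<\pi/2$, we have not determined whether every uncontrollable passive behavior of nonreciprocity $\alpha$ is realizable at exactly the angle $\Theta(\alpha)$.

## A The equations of a network

Transformers allow all inductances and capacitances to be scaled to one. The wires and transformers together confine the currents to a real subspace $\mathcal V$ and the voltages to $\mathcal V^\perp$, and every subspace arises in this way (Belevitch, 1968). So an RLCTG network $\mathcal N$ is described by
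$$\begin{gathered}\operatorname{col}(-\mathbf i,\mathbf i_L,\mathbf i_C,\mathbf i_R)\in\mathcal V,\qquad\operatorname{col}(\mathbf v,\mathbf v_L,\mathbf v_C,\mathbf v_R)\in\mathcal V^\perp,\\ \mathbf v_L=\xi\mathbf i_L,\qquad\mathbf i_C=\xi\mathbf v_C,\qquad\mathbf v_R=R\,\mathbf i_R,\end{gathered} \tag{A.1}$$
with $\xi=\frac d{dt}$. In a $\theta$-network, $R$ is block diagonal, and its blocks are resistances and copies of $R_\theta$.

The *adjoint network* $\mathcal N'$ has $R^T$ in place of $R$ (Bordewijk, 1956). A *polynomial solution* is a solution of its equations whose entries are polynomials in the indeterminate $\xi$.

**Lemma A.1.** *The network $\mathcal N$ realizes $\mathcal B$ in (2.1) if and only if the port variables $\operatorname{col}(\mathbf i,\mathbf v)$ of the polynomial solutions of $\mathcal N'$ are exactly the vectors $\operatorname{col}(Q^T,P^T)c$ with $c\in\mathbb R^n[\xi]$.*

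**PROOF.** Write $\mathbf I$ and $\mathbf V$ for the two vectors in the first line of (A.1). A general polynomial combination of the equations of $\mathcal N$ is
$$\mathbf I'^T\mathbf V-\mathbf V'^T\mathbf I-a_L^T(\mathbf v_L-\xi\mathbf i_L)+a_C^T(\mathbf i_C-\xi\mathbf v_C)-a_R^T(\mathbf v_R-R\mathbf i_R)=0,$$
where $a_L,a_C,a_R$ are polynomial vectors, and $\mathbf I',\mathbf V'$ are polynomial vectors with values in $\mathcal V$ and $\mathcal V^\perp$. The internal variables cancel if and only if
$$\mathbf i_L'=a_L,\quad\mathbf v_L'=\xi a_L,\quad\mathbf v_C'=a_C,\quad\mathbf i_C'=\xi a_C,\quad\mathbf i_R'=a_R,\quad\mathbf v_R'=R^Ta_R .$$
These conditions say that $(\mathbf I',\mathbf V')$ is a polynomial solution of $\mathcal N'$. The combination then reads $\mathbf v'^T\mathbf i=\mathbf i'^T\mathbf v$.

The internal variables of an RLCTG network are properly eliminable (Hughes, 2017b). So, by the elimination theorem, these combinations define the driving-point behavior. Finally, two systems of equations define the same behavior if and only if their rows generate the same module (for both results, see Polderman and Willems, 1998, Theorems 6.2.6 and 3.6.2). ∎

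## B Realizability with lossy gyrators, supplementary lemmas

We keep the notation of Theorem 10. Let $\hat P(\lambda):=(1+\lambda)^dP(\frac{1-\lambda}{1+\lambda})$, and define $\hat Q$ in the same way. These are polynomial matrices of degree at most $d$. We consider the identity
$$\hat\Phi(\mu,\lambda):=\hat Q(\mu)\hat P(\lambda)^T=(1-\mu\lambda)X+(\mu-\lambda)Y+A, \tag{B.1}$$
and call a triple $(X,Y,A)$ of real power series in $(\mu,\lambda)$ *admissible* if it satisfies (B.1), $X\pm Y\ge0$, and $A$ is $\theta$-sectorial.

The first lemma uses Agler's theorem (Agler, 1990; see Knese, 2021, Theorem 1.2). This states that any analytic $F:\mathbb D^2\to\mathbb C^{n\times n}$ with $\|F\|\le1$ has the form
$$F=M_{11}+M_{12}\Delta(I-M_{22}\Delta)^{-1}M_{21},\qquad\Delta(\lambda,z)=\operatorname{diag}(\lambda I_{\mathcal H_1},zI_{\mathcal H_2}),$$
where $M$ is a contraction on $\mathbb C^n\oplus(\mathcal H_1\oplus\mathcal H_2)$ for some Hilbert spaces $\mathcal H_1,\mathcal H_2$. We then average this realization with its adjoint, a classical device in reciprocal synthesis (cf. Koga, 1968).

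**Lemma B.1.** *If condition 3 of Theorem 10 holds, then there is an admissible triple.*

**PROOF.** Regard $S$ and $F$ as functions of $\lambda=(1-s)/(1+s)$, and replace $z$ by $-z$. Then $F(\lambda,\rho)=S^T$ and $F(\lambda,-\rho)=S$. Apply Agler's theorem, and let $G:=(I-M_{22}\Delta)^{-1}M_{21}$ and $H:=M_{12}(I-\Delta M_{22})^{-1}$, so that
$$M\operatorname{col}(I,\ \Delta G)=\operatorname{col}(F,\ G),\qquad[I\ \ H\Delta]\,M=[F\ \ H]. \tag{B.2}$$
Let $a:=(\hat P+\hat Q)^T$ and $b:=(\hat P-\hat Q)^T=S^Ta$. For real $\lambda\in(-1,1)$, put
$$\operatorname{col}(f_1,f_2):=G(\lambda,\rho)a(\lambda),\qquad\operatorname{col}(k_1,k_2):=H(\lambda,-\rho)^*a(\lambda).$$
These are power series in $\lambda$. We write $\langle f,k\rangle$ for the real matrix $\operatorname{Re}(f(\mu)^*k(\lambda))$, the real part being taken entrywise.

Since $M$ and $M^*$ are contractions, (B.2) gives power series $D_1,D_2\ge0$ with
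$$\begin{aligned}\langle a,a\rangle-\langle b,b\rangle&=(1-\mu\lambda)\langle f_1,f_1\rangle+(1-\rho^2)\langle f_2,f_2\rangle+D_1\\&=(1-\mu\lambda)\langle k_1,k_1\rangle+(1-\rho^2)\langle k_2,k_2\rangle+D_2 .\end{aligned}$$
The two equations in (B.2) also imply that $F(p')-F(p)=H(p')(\Delta(p')-\Delta(p))G(p)$ for $p,p'\in\mathbb D^2$. Taking $p'=(\mu,-\rho)$ and $p=(\lambda,\rho)$ gives the first line of
$$\begin{aligned}\langle b,a\rangle-\langle a,b\rangle&=(\mu-\lambda)\langle k_1,f_1\rangle-2\rho\langle k_2,f_2\rangle\\&=(\mu-\lambda)\langle f_1,k_1\rangle+2\rho\langle f_2,k_2\rangle .\end{aligned}$$
The second line follows by transposing and exchanging $\mu$ and $\lambda$. As $4\hat\Phi=\langle a-b,a+b\rangle$, these four identities give (B.1), with
$$\begin{gathered}8X=\langle f_1,f_1\rangle+\langle k_1,k_1\rangle,\qquad8Y=-\langle f_1,k_1\rangle-\langle k_1,f_1\rangle,\\8A=(1-\rho^2)\big(\langle f_2,f_2\rangle+\langle k_2,k_2\rangle\big)+2\rho\big(\langle k_2,f_2\rangle-\langle f_2,k_2\rangle\big)+D_1+D_2 .\end{gathered}$$
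Here $8(X\pm Y)=\langle f_1\mp k_1,f_1\mp k_1\rangle\ge0$. Moreover, $8A-D_1-D_2$ is the form with matrix $(1+\rho^2)R_\theta^T$ evaluated on $\operatorname{col}(f_2,k_2)$. So $A$ is $\theta$-sectorial. ∎

The second lemma reduces an admissible triple to a finite one. It adapts the Schur complement approach to spectral factorization (Dritschel and Woerdeman, 2005), with the minimum replaced by a saddle value of the kind used by Cherkaev and Gibiansky (1994).

**Lemma B.2.** *If there is an admissible triple, then there is one in which $X$ and $Y$ are polynomials of degree less than $d$ in each variable.*

**PROOF.** Regard each power series as a bilinear form on the finitely supported sequences $x=(x_0,x_1,\dots)$ in $\mathbb R^n$, and write $X[x,y]:=\sum x_k^TX_{kl}y_l$. Let $\tau x:=(x_1,x_2,\dots)$, $\Pi x:=(x_0,\dots,x_{d-1})$ and $\kappa:=\tan\theta>0$. Define
$$\begin{aligned}V(x,y)&:=\kappa X[x,x]-\kappa X[y,y]+2Y[x,y],\\ w(x,y)&:=\kappa\hat\Phi[x,x]+\kappa\hat\Phi[y,y]-\hat\Phi[x,y]+\hat\Phi[y,x].\end{aligned}$$
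The form $A$ is $\theta$-sectorial if and only if $\kappa A[x,x]+\kappa A[y,y]\ge A[x,y]-A[y,x]$ for all real $x,y$. When $X$ and $Y$ are symmetric and $A$ is defined by (B.1), this is equivalent to
$$V(x,\tau y)\le w(x,y)+V(\tau x,y)\quad\text{for all }x,y. \tag{B.3}$$
For $p,q\in\mathbb R^{nd}$, let
$$\tilde V(p,q):=\inf_{\Pi x=p}\ \sup_{\Pi y=q}V(x,y).$$

We first show that $\tilde V$ has the same form as $V$. Let $\mathcal H$ be the real Hilbert space obtained by completing the sequences, modulo null vectors, in the seminorm $X[x,x]^{1/2}$. Let $\mathcal H_0$ be the closure of $\ker\Pi$ in $\mathcal H$. Since $X\pm Y\ge0$, the form $Y$ extends to $\mathcal H$ with norm at most one. Extend $X$ and $Y$ bilinearly to the complexification, and put $\Gamma:=\kappa X-jY$. Then
$$V(x,y)=\operatorname{Re}\Gamma[x+jy,x+jy],\qquad\operatorname{Re}\Gamma[\bar u,u]=\kappa\|u\|^2 .$$
Regard $c\in\mathbb C^{nd}$ as a sequence by appending zeros. By the Lax–Milgram lemma, there is a unique $u_c\in c+\mathcal H_0+j\mathcal H_0$ with $\Gamma[e,u_c]=0$ for all $e\in\mathcal H_0$, and $u_c$ is complex-linear in $c$. Define real symmetric matrices $\tilde X$ and $\tilde Y$ by
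$$\Gamma[u_c,u_{c'}]=c^T(\kappa\tilde X-j\tilde Y)c'.$$
For real $c$ we have $\bar u_c-u_c\in j\mathcal H_0$, and so $\Gamma[u_c,u_c]=\Gamma[\bar u_c,u_c]$. It follows that $c^T(\tilde X\pm\tilde Y)c=(X\pm Y)[\bar u_c,u_c]\ge0$.

Now let $c=p+jq$. If $\Pi x=p$ and $\Pi y=q$, then $x+jy=u_c+e_1+je_2$, where $e_1$ and $e_2$ range independently over dense subsets of $\mathcal H_0$. Moreover,
$$V(x,y)=\operatorname{Re}\Gamma[u_c,u_c]+V(e_1,e_2),\qquad0\le\sup_{e_2}V(e_1,e_2)\le(\kappa+\kappa^{-1})\|e_1\|^2 .$$
Hence
$$\tilde V(p,q)=\operatorname{Re}\Gamma[u_c,u_c]=\kappa\,p^T\tilde Xp-\kappa\,q^T\tilde Xq+2p^T\tilde Yq .$$

It remains to verify (B.3) for $\tilde X$ and $\tilde Y$. Fix $x$ and $y$, and take any $x',y'$ with $\Pi x'=\Pi\tau x$ and $\Pi y'=\Pi\tau y$. The sequences $(x_0,x')$ and $(y_0,y')$ agree with $x$ and $y$ in their first $d+1$ entries, and $w$ depends on no others. So (B.3) gives
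$$V\big((x_0,x'),y'\big)\le w(x,y)+V\big(x',(y_0,y')\big)\le w(x,y)+\sup_{\Pi y''=\Pi y}V(x',y'').$$
Taking the supremum over $y'$, and then the infimum over $x'$, we obtain
$$\tilde V(\Pi x,\Pi\tau y)\le w(x,y)+\tilde V(\Pi\tau x,\Pi y).$$
This is (B.3) for the polynomials with coefficient matrices $\tilde X$ and $\tilde Y$. Together with the $\tilde A$ defined by (B.1), they form an admissible triple. ∎
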